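# A Short Proof of the View-Synthesis Bounds for Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In view synthesis we are given schema mappings, each pairing a source query with a target query. We must define the source symbols by views so that every source query becomes nonempty and contained in its target query, or equivalent to it in the exact variant. Calvanese, De Giacomo, Lenzerini, and Vardi gave upper bounds for this problem over graph databases, for mappings ranging from regular path queries to unions of conjunctive two-way regular path queries, and for views that are one-way or two-way regular path queries. We derive all these bounds from one elementary lemma, which shrinks a path to a small graph that the target queries cannot distinguish from it. For mappings of size $n$ with at most $m$ atoms per conjunction, we decide view existence in space $n^{O(m)}$ and exact view existence in space $2^{n^{O(m)}}$. The proof uses no tree automata, two-way automata, or word encodings of databases, and it assumes no algorithm for query containment.

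## 1. Introduction

A *view* describes a data set by a query over another database. In local-as-view data integration, every source is described in this way over a common target schema [13]. A designer, however, may know only that certain queries over the sources should return answers to certain queries over the target. Recovering views from such correspondences is the *view-synthesis* problem of Calvanese et al. [5]. Its decision version is called *view existence*.

**View synthesis over graph databases.** The main result of [5], developed in its Sections 5–7, concerns regular path queries (RPQs), their two-way version (2RPQs), conjunctions of these (CRPQs, C2RPQs), and unions of conjunctions (UC2RPQs). It consists of the following upper bounds.

| Mappings | Views | View existence | Exact view existence |
|---|---|---|---|
| RPQs | RPQs | ExpTime | ExpSpace |
| 2RPQs | 2RPQs | ExpTime | ExpSpace |
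| CRPQs | RPQs | 2ExpTime | 2ExpSpace |
| UC2RPQs | 2RPQs | 2ExpTime | 2ExpSpace |

In the third row we follow the text of [5, Section 7.2], which requires RPQ views, although the theorem closing that section also lists CRPQs as the view language. We do not consider conjunctive views, nor the separate results of [5] on relational queries.

**How are these bounds proved?** For RPQs, the problem is essentially Conway's problem of substituting languages into a regular language [8], whose complexity was determined by Bala [1]. It has a short classical solution, which groups words by their transition matrix in the target automaton (see [7] and [5, Section 6]).

The other rows take more work, and are only sketched in [5]. Inverses are handled by folding words and passing to two-way automata [4]. Conjunctions are handled by the containment construction of [3], which encodes canonical databases as words and searches for matches with an exponentially large two-way automaton. Congruence classes are then defined for two-way automata, and the constructions are combined. The same authors pursue the subject in [6]. For the related problem of minimizing CRPQs, Figueira, Morvan, and Romero [10, Section 4] group words into doubly exponentially many types, and then call a separate containment algorithm.

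**Contributions of the paper.** We prove all four rows by one argument. In the product of a database with the query automata, each atom asks for a directed walk, whether or not it uses inverses. Take a part of the database that meets the rest in two nodes, and close its product transitively. A walk now needs the interior of that part only for its first and last step, so a match of $m$ atoms uses at most $2m$ arcs there. We may therefore keep one copy of each configuration of at most $2m$ arcs and discard the other interior nodes.

Doing this after each letter of a word defines a deterministic automaton. This automaton both decides containment and recognizes the views. It gives the exact bounds in the table, and gives PSpace and ExpSpace in place of ExpTime and 2ExpTime.

Our contribution is the proof, and we claim no priority for the bounds. Nor do we shorten the classical argument for the first row taken alone. The simplification concerns the full theorem, where one lemma replaces folding, two-way automata, their congruences, and the construction of [3].

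Several ingredients have well-known origins. Enlarging views to unions of classes is the classical argument above, and we take the preliminary reduction to one-word views from [5]. Summarizing walks between boundary points goes back to Shepherdson [16]. That a match needs only a few atoms underlies rewriting with relational views [14]. Exchanging a subgraph of small boundary for a small equivalent one is known in parameterized complexity as protrusion replacement [2], and finite abstractions of expansions are used for containment under injective semantics in [11]. Containment bounds such as our Lemma 5 are known [3, 9, 12]; we obtain ours directly from the shrinking lemma.

**Organization of the paper.** Sections 2 and 3 define the queries and the problem. Section 4 proves the shrinking lemma and applies it to containment. Section 5 proves the bounds for view synthesis, and Section 6 closes with some remarks.

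## 2. Preliminaries

A *database* over an alphabet $\Sigma$ is a finite directed graph with edges labeled in $\Sigma$. Let $\Sigma^\pm=\Sigma\cup\{r^-\mid r\in\Sigma\}$. A *semipath* may follow an $r$-edge forwards, reading $r$, or backwards, reading $r^-$. It may repeat nodes and edges. A semipath of length zero reads the empty word $\varepsilon$.

A *2RPQ* is given by a nondeterministic word automaton $A$ over $\Sigma^\pm$, with $\varepsilon$-transitions allowed. It returns the pairs of nodes joined by a semipath that reads a word of $L(A)$. It is an *RPQ* if it uses no inverse letters. A *C2RPQ* has the form
$$\gamma(\bar x)\leftarrow A_1(y_1,z_1)\wedge\dots\wedge A_k(y_k,z_k),$$
where the $A_j$ are 2RPQs and every variable of $\bar x$ occurs in an atom. A *match* is a map $\mu$ from variables to nodes that satisfies all atoms, and $\mu(\bar x)$ is then an *answer*.

A *UC2RPQ* is a finite union of C2RPQs of the same arity. Its *width* is the largest number of atoms in a disjunct, so 2RPQs have width 1. A query is *nonempty* if it has an answer in some database. We write $q_1\sqsubseteq q_2$ if in every database all answers to $q_1$ are answers to $q_2$, and $q_1\equiv q_2$ if the converse also holds.

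An *expansion* $(E,\bar x)$ of a query is obtained by choosing a disjunct and a word $w_j\in L(A_j)$ for each of its atoms. The database $E$ has a node for each variable and, for each $j$, a fresh semipath reading $w_j$ from $y_j$ to $z_j$. Here *fresh* means that its intermediate nodes are new and distinct. For the empty word, the two ends are merged. A query is nonempty iff it has an expansion. The following fact is standard [3, 12].

**Lemma 1.** *We have $q_1\sqsubseteq q_2$ iff, for every expansion $(E,\bar x)$ of $q_1$, the tuple $\bar x$ is an answer to $q_2$ in $E$.*

*Proof.* The condition is necessary because $\bar x$ is an answer to $q_1$ in $E$. Conversely, let $\bar o$ be an answer to $q_1$ in a database $D$. The witnessing semipaths determine an expansion $(E,\bar x)$ and a homomorphism $E\to D$ that sends $\bar x$ to $\bar o$. This homomorphism carries a match of $q_2$ with answer $\bar x$ to one with answer $\bar o$. ∎

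We also use Savitch's theorem [15]: for space-constructible $f(n)\ge\log n$, nondeterministic space $f$ is contained in deterministic space $O(f^2)$.

## 3. The View-Synthesis Problem

Let $\Sigma_s$ and $\Sigma_t$ be disjoint *source* and *target* alphabets. A *mapping* $q_s\leadsto q_t$ consists of two UC2RPQs of the same arity, with $q_s$ over $\Sigma_s\cup\Sigma_t$ and $q_t$ over $\Sigma_t$.

Let $\Gamma=\Sigma_t$ if RPQ views are sought, and $\Gamma=\Sigma_t^\pm$ if 2RPQ views are sought. *Views* $V$ assign to each $a\in\Sigma_s$ a regular language $V(a)\subseteq\Gamma^*$, possibly empty. The query $q_s[V]$ results from replacing each $a$-transition in $q_s$ by a copy of an automaton for $V(a)$. For an $a^-$-transition, the copy is reversed and its letters are inverted. This substitution preserves width, and it has the following effect on expansions.

> $(*)$ The expansions of $q_s[V]$ are obtained from those of $q_s$ by replacing each edge with a label $a\in\Sigma_s$ by a fresh semipath reading a word of $V(a)$. The words are chosen independently for different edges.

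**Definition 2** ([5]). Views $V$ *capture* a finite set $M$ of mappings if, for each $q_s\leadsto q_t$ in $M$, the query $q_s[V]$ is nonempty and $q_s[V]\sqsubseteq q_t$. They capture $M$ *exactly* if, moreover, $q_s[V]\equiv q_t$ for each mapping. The *(exact) view-existence* problem asks whether such views exist, and the *(exact) view-synthesis* problem asks to produce them.

## 4. Shrinking Paths

Throughout this section, fix a finite set $Q$ of UC2RPQs over $\Sigma$, of width at most $m\geq1$ and total size at most $n$, where $n\ge\max(2,m)$. Let $S$ be the disjoint union of the state sets of their automata.

### 4.1 Networks and pieces

A *network* consists of a finite set $O$ of nodes and a set of directed *arcs* between elements of $O\times S$. An arc $(o,p)\to(o',p')$ *touches* the nodes $o$ and $o'$. We evaluate the queries of $Q$ on networks by letting $\mu$ satisfy an atom $A(y,z)$ if there is a walk, possibly of length zero, from $(\mu(y),p)$ to $(\mu(z),p')$ with $p$ initial and $p'$ final in $A$.

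The network of a database is its usual product with the automata. It has an arc $(o,p)\to(o',p')$ whenever some transition from $p$ to $p'$ has a label, either a letter or $\varepsilon$, that is read by a semipath from $o$ to $o'$. A database and its network have the same answers. Every arc comes from a single edge or node, so gluing databases at nodes corresponds to gluing their networks.

A *piece* is a network with a first and a second *terminal* node, which may coincide. Its other nodes are *inner*. We write $P_w$ for the network of a fresh semipath reading $w$, with the two ends as terminals. The piece $H\cdot G$ is obtained by gluing the second terminal of $H$ to the first of $G$, and has the first terminal of $H$ and the second of $G$ as its terminals. Thus $P_u\cdot P_v=P_{uv}$.

A *context* is a network $C$ with two chosen nodes $c,d$, which may also coincide. The network $C[H]$ is the disjoint union of $C$ and $H$, with the first terminal glued to $c$ and the second to $d$. Its nodes are the inner nodes of $H$ and the images of the nodes of $C$. We call the latter *outer*.

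We write $H\approx H'$ if, for every context $C$, every $q\in Q$, and every tuple $\bar o$ of nodes of $C$,
$$\bar o\text{ is an answer to }q\text{ in }C[H]\iff\bar o\text{ is an answer to }q\text{ in }C[H'].$$
This is an equivalence relation. When several pieces are attached to a network, we can exchange them for equivalent ones one at a time, counting the others as part of the context.

### 4.2 The shrinking lemma

Walks between terminals do not by themselves determine a piece up to $\approx$. For the query $q()\leftarrow b(y,z)$, neither $P_{aba}$ nor $P_{aaa}$ has an arc touching a terminal, yet only the former contains a match. Some inner nodes must therefore be kept, and the next lemma shows that few are needed.

**Lemma 3.** *There is a bound $N=n^{O(m)}$ such that from every piece $H$ one can compute a piece $\mathrm{shrink}(H)\approx H$ with at most $N$ nodes. The computation takes space polynomial in $n$ and the size of $H$.*

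*Proof.* Let $H^+$ be $H$ with its arcs closed transitively. A *fragment* is a set of at most $2m$ arcs of $H^+$. Two fragments are *alike* if a permutation of the inner nodes takes one to the other. Choose the lexicographically first fragment of each class as its *representative*. Let $H'=\mathrm{shrink}(H)$ be the restriction of $H^+$ to the terminals and the nodes touched by representatives. Exhaustive search computes $H'$ in polynomial space.

A fragment touches at most $4m$ inner nodes. Numbering them from $1$ to at most $4m$ shows that there are at most $T=\bigl((4m+2)^2|S|^2+1\bigr)^{2m}$ classes. Hence $H'$ has at most $N=2+4mT$ nodes.

Fix a context $C$. Every arc of $C[H']$ can be replaced by a walk in $C[H]$, so every match in $C[H']$ is a match in $C[H]$.

Conversely, let $\mu$ be a match in $C[H]$ whose answer consists of outer nodes. Choose a witnessing walk for each atom, and cut it at every visit to an outer node. Each resulting segment is an arc of $C$ or comes from a walk in $H$. Replace each segment of the second kind by a single arc of $H^+$. Now a walk can visit an inner node only at its start or its end. Therefore the arcs in use that touch inner nodes number at most two per atom, and they form a fragment $F$.

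Let $\pi$ be a permutation taking $F$ to its representative. Define a map $f$ from the nodes of $C[H]$ to those of $C[H']$ that fixes the outer nodes, agrees with $\pi$ on the inner nodes touched by $F$, and sends all other nodes to $c$. It takes the arcs of $F$ to arcs of the representative, which belong to $H'$. Every other arc in use is an arc of $C$ or an arc of $H^+$ between terminals, so it is fixed by $f$ and is present in $C[H']$. Thus $f$ takes all the walks, including those of length zero, to walks in $C[H']$. It follows that $f\circ\mu$ is a match in $C[H']$ with the same answer as $\mu$. ∎

Call a piece *small* if its node set is $\{1,\dots,k\}$ for some $k\le N$. By renumbering nodes in order, we may assume that $\mathrm{shrink}$ returns small pieces. For $w\in(\Sigma^\pm)^*$ and $b\in\Sigma^\pm$, define
$$K(\varepsilon)=P_\varepsilon,\qquad K(wb)=\mathrm{shrink}\bigl(K(w)\cdot P_b\bigr).$$
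Then $K(w)$ is the state reached on $w$ by a deterministic automaton $\mathcal K$ whose states are the small pieces. A state takes $n^{O(m)}$ bits, and a transition is computable in space $n^{O(m)}$.

**Lemma 4.** *For every word $w$, we have $K(w)\approx P_w$.*

*Proof.* If $H\approx H'$, then $H\cdot P_b\approx H'\cdot P_b$, because $P_b$ can be counted as part of the context. The claim holds for $\varepsilon$, and Lemma 3 and induction give
$$K(wb)\approx K(w)\cdot P_b\approx P_w\cdot P_b=P_{wb}.\qquad∎$$

### 4.3 Containment

We can now search for a counterexample to containment without storing its paths.

**Lemma 5.** *Let $q_2\in Q$, and let $q_1$ be a UC2RPQ of the same arity and of width at most $m$. Whether $q_1\sqsubseteq q_2$ can be decided in space polynomial in $n^m+\log|q_1|$.*

*Proof.* By Lemmas 1 and 4, containment fails iff there are a disjunct $\gamma(\bar x)\leftarrow\bigwedge_j A_j(y_j,z_j)$ of $q_1$ and words $w_j\in L(A_j)$ with the following property: $\bar x$ is not an answer to $q_2$ in the network formed by attaching $K(w_j)$ between $y_j$ and $z_j$, for each $j$.

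Guess the disjunct. Guess each $w_j$ together with an accepting run of $A_j$, one transition at a time, storing only the current states of $A_j$ and $\mathcal K$. The resulting network has at most $mN$ nodes. Evaluate $q_2$ on it by trying all assignments and testing reachability. All this fits in the stated space, and Savitch's theorem makes the procedure deterministic. ∎

## 5. View Synthesis for UC2RPQs

Let $M$ be a set of mappings of size $n$, alphabets included, whose queries have width at most $m$, where $1\le m\le n$. Construct $\mathcal K$ for the set $Q$ of all target queries of $M$. Given a family $X=(X_a)_{a\in\Sigma_s}$ of sets of small pieces, define views $V_X$ by
$$V_X(a)=\{w\in\Gamma^*\mid K(w)\in X_a\}.$$
The language $V_X(a)$ is accepted by $\mathcal K$, restricted to $\Gamma$, with $X_a$ as its set of final states. We first show that views of this form suffice.

**Lemma 6.**

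1. *If some views (exactly) capture $M$, then some $V_X$ (exactly) captures $M$.*
2. *In the non-exact case, one can take $|X_a|\le1$ for every $a$.*

*Proof.* Let $V$ capture $M$, put $X_a=\{K(w)\mid w\in V(a)\}$, and consider a mapping $q_s\leadsto q_t$. Since $V(a)\subseteq V_X(a)$ for all $a$, we have $q_s[V]\sqsubseteq q_s[V_X]$. So $q_s[V_X]$ is nonempty, and in the exact case it contains $q_t$.

It remains to show that $q_s[V_X]\sqsubseteq q_t$. Take an expansion $(E,\bar x)$ of $q_s[V_X]$, described as in $(*)$. For each word $w\in V_X(a)$ substituted for an $a$-edge, there is a word $w'\in V(a)$ with $K(w')=K(w)$. By Lemma 4, $P_{w'}\approx P_w$. Substituting the words $w'$ instead gives an expansion of $q_s[V]$, in which $\bar x$ is an answer to $q_t$. Exchanging the pieces back one at a time shows that $\bar x$ is an answer to $q_t$ in $E$. Lemma 1 now gives part 1.

For part 2, first replace every nonempty $V(a)$ by one of its words. This preserves the containments. It also preserves nonemptiness of each $q_s[V]$, which by $(*)$ depends only on which views are empty. Then apply the construction above. ∎

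It remains to try all families $X$.

**Theorem 7.** *Let the mappings be UC2RPQs of total size $n$ and width at most $m$, and let the view language be either RPQs or 2RPQs. Then view existence is decidable in space $n^{O(m)}$, and exact view existence in space $2^{n^{O(m)}}$. If suitable views exist, they can be output within the same work space, as deterministic automata with $2^{n^{O(m)}}$ states.*

*Proof.* Each query $q_s[V_X]$ has width at most $m$ and size $2^{n^{O(m)}}$.

For view existence, enumerate the families $X$ with $|X_a|\le 1$ for all $a$. Each takes $n^{O(m)}$ bits. For every mapping, test nonemptiness of $q_s[V_X]$ by reachability in its automata, and test $q_s[V_X]\sqsubseteq q_t$ by Lemma 5. Both tests take space polynomial in $n^m+\log|q_s[V_X]|$, which is $n^{O(m)}$. We do not store $q_s[V_X]$. Whenever a test reads part of it, we recompute that part from $M$, $X$, and the transition function of $\mathcal K$, again in space $n^{O(m)}$.

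For exact view existence, enumerate all families $X$. Each takes $2^{n^{O(m)}}$ bits. For every mapping, write down $q_s[V_X]$ and test its nonemptiness. Test both containments by Lemma 5, this time applying Section 4 to the set $\{q_t,\,q_s[V_X]\}$. The space needed is
$$\bigl(2^{n^{O(m)}}\bigr)^{O(m)}=2^{n^{O(m)}}.$$

By Lemma 6, each search succeeds iff suitable views exist. On success, output $V_X$. ∎

**Corollary 8.** *Let the view language be either RPQs or 2RPQs.*

1. *For RPQ or 2RPQ mappings, and more generally for UC2RPQ mappings of any fixed width, view existence is in PSpace and exact view existence is in ExpSpace.*
2. *For arbitrary UC2RPQ mappings, including CRPQ mappings, view existence is in ExpSpace and exact view existence is in 2ExpSpace.*

*Proof.* Apply Theorem 7 with $m$ constant and with $m\le n$, respectively. ∎

Since PSpace ⊆ ExpTime and ExpSpace ⊆ 2ExpTime, this proves every entry of the table in Section 1.

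## 6. Conclusions

We have obtained the upper bounds of [5] for RPQ and 2RPQ views from a single operation: close a piece transitively and keep one fragment of each kind. Inverses disappear in the product with the automata. Unions and multiple mappings only enlarge the state set. The number of atoms in a conjunction alone accounts for the exponential gap between the two parts of Corollary 8.

The construction also explains the classes used in [5]. If all queries in $Q$ are 2RPQs, then all their variables are answer variables, so the fragment $F$ in the proof of Lemma 3 is empty and no inner node needs to be kept. What remains is one relation on $S$ for each ordered pair of terminals. These four relations play the role of the four relations for two-way automata in [5], and for RPQs they reduce to the transition matrix.
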